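# At High Accuracy, the Facility Location LP Is as Hard as an LP with the Shape of Its Cost Matrix, and No Harder

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear programming (LP) relaxation of facility location with $n$ facilities and $m$ cities has about $nm$ variables and constraints. We show that, for integer costs at most $U$, solving it to additive accuracy $\varepsilon$ is equivalent to solving a general bounded LP with only $n$ variables and $m$ equations, up to factors polylogarithmic in $n,m,U$ and $1/\varepsilon$. Up to such factors, the facility location and $k$-median relaxations can therefore be solved in an expected number of $nm+\min(n,m)^{2.5}$ arithmetic operations, or in matrix multiplication time. For points given by coordinates in the $\ell_1$ metric of fixed dimension at least two, the relaxations are equivalent in the same sense to sparse LP. Here hardness also holds for exact solving: the general LP reduces in linear time to the relaxation of 2-median in the rectilinear plane, with all facilities on two parallel lines.

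## 1 Introduction

Many exact and approximate methods for location and clustering problems begin by solving an LP relaxation. This is often their most expensive step, because the relaxation has a variable and a constraint for every pair of a facility and a city. An instance with $10^4$ facilities and $10^4$ cities already gives a linear program with $10^8$ variables.

Průša and Werner [12, 13] showed that for many problems no tailored algorithm can be much faster than a general LP solver: every linear program reduces in linear time to the relaxation of set cover, maximum satisfiability, multiway cut, and others. Their theorem [12, Theorem 4.1] has one exception. For *metric facility location*, a program of size $N$ becomes an instance with about $N$ facilities and $N$ cities, so the reduction is quadratic. This looks like a defect of the gadget. We ask whether it is instead a property of the relaxation: *how large a general linear program is the facility location relaxation worth?*

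We answer this for high-accuracy algorithms, whose running time is polylogarithmic in the inverse error and in the magnitude of the input numbers. The notation $\tilde O$ hides such factors. With $n$ facilities and $m$ cities, the relaxation is equivalent to a dense bounded linear program with $n$ variables and $m$ equations. Hence it can be solved in expected time
$$\tilde O\big(nm+\min(n,m)^{2.5}\big)\qquad\text{or}\qquad \tilde O\big((n+m)^{\omega+o(1)}\big),$$
where $\omega$ is the matrix multiplication exponent. The algorithm also covers non-metric costs and $k$-median. The first bound is nearly linear in the input if $\max(n,m)\ge\min(n,m)^{1.5}$, and it never exceeds $\tilde O((nm)^{5/4})$. So a nearly linear, accuracy-preserving reduction that removed the exception would solve every bounded sparse LP of size $N$ in time $\tilde O(N^{5/4})$.

The answer changes when the metric is given by points. For $N$ points in the $\ell_1$ metric of fixed dimension at least two, we show that the relaxation is equivalent to a *sparse* linear program of size $N$. In this representation the exception disappears, even for exact solving. It does so already for 2-median in the plane, although the integer problem is solved by trying all pairs of facilities.

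We assume throughout that costs are finite integers, and we count arithmetic operations. The two equivalences concern high accuracy. We do not claim them for exact solving, which may need an exponentially small error.

Earlier algorithms for this relaxation reach relative error $\varepsilon$ in time $\tilde O(nm/\varepsilon^2)$ [14] or $\tilde O((nm)^{1.5}/\varepsilon)$ [5]. The best previous high-accuracy bound known to us is $\tilde O(nm\min(n,m))$, obtained by applying a cutting plane method [10] to the function $G$ or $L$ of §3. Our notion of equivalence follows Ding, Kyng and Zhang [8]. We start from the classical Lagrangian [6]. Solving a convex problem by a sequence of piecewise linear models is an old idea. In the work of Hochbaum and Shanthikumar [9], the size of the models grows with the subdeterminants of the constraint matrix, which are exponential here. That a model accurate up to a constant factor gives geometric convergence is the principle of iterative refinement [1, 2]. Our observation is that logarithmically many breakpoints per city give such a model, whatever the costs.

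In §2 we define the linear feasibility problem and bring it to two special forms, one with binary coefficients and one with totally ordered variables. In §3 we give reductions between it and facility location in both directions. The main theorems are assembled in §4.

## 2 Linear Feasibility Problem

All input numbers are integers of absolute value at most $U\ge2$, and $0<\varepsilon<\frac12$. We write *poly* for a quantity bounded by a fixed polynomial in $U$ and the dimensions of the instance. The symbol $\tilde O$ hides factors polylogarithmic in these and in $1/\varepsilon$. We put $t_+=\max(t,0)$ and $\Delta_n=\{x\in\mathbb R^n\mid x\ge0,\ \sum_ix_i=1\}$.

We consider the *linear feasibility problem in equality form* (LFE), normalized as
$$Ax=b,\qquad x\in\Delta_n, \tag{2.1}$$
where $A\in\mathbb Z^{m\times n}$ and $b\in\mathbb Z^m$. Its *size* is $m+n$ plus the number of non-zeros of $A$. For $x\in\Delta_n$ and $z\in[-1,1]^m$, let
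$$P(x)=\|Ax-b\|_1,\qquad Q(z)=\min_{x'\in\Delta_n}z^T(Ax'-b).$$
By LP duality, $\min P=\max Q$. An *$\varepsilon$-solution* is a pair $(x,z)$ with $P(x)-Q(z)\le\varepsilon$. It either satisfies (2.1) up to $\varepsilon$, or proves infeasibility by $Q(z)>0$. For a feasible instance, the task is just to find $x$ with $P(x)\le\varepsilon$.

Any system of linear equations and inequalities, to be solved in poly-bounded variables, takes the form (2.1) with a linear increase in size. To see this, split free variables, add slacks, add one more variable that makes the sum of all variables a fixed integer, and rescale. The next lemma uses this to handle factored matrices and to guarantee feasibility.

**Lemma 2.1.** *Let $A=A_1A_2$ be given by integer factors of total size $N$. In time $O(N)$ one can construct a feasible LFE with poly coefficients, any $(\varepsilon/\mathrm{poly})$-solution of which yields an $\varepsilon$-solution of (2.1).*

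*Proof.* Consider the system
$$\begin{gathered}x\in\Delta_n,\qquad u=A_2x,\qquad -w\le A_1u-b\le w,\\ z\in[-1,1]^m,\qquad u'=A_1^Tz,\qquad A_2^Tu'\ge\tau\mathbf 1,\qquad \mathbf 1^Tw\le\tau-b^Tz.\end{gathered}$$
It has size $O(N)$, and by duality it has a poly-bounded solution. Write it in the form (2.1). If each constraint is violated by at most $\delta$, then moving $x$ into $\Delta_n$ and clipping $z$ gives $P(x)-Q(z)\le\mathrm{poly}\cdot\delta$. □

### 2.1 From Integer to Binary Coefficients

For $y\in\mathbb R^I$ and $s\subseteq I$, write $y(s)=\sum_{i\in s}y_i$. A *binary system* is
$$y(s)=1\quad(s\in S),\qquad y\ge0, \tag{2.2}$$
where $S$ is a list of non-empty sets covering $I$. Its size is $\sum_{s\in S}|s|$.

By [12, Theorem 2.4 and system (2.7)], the decision version of the general LP reduces in linear time to feasibility of (2.2). We also need a version that preserves the accuracy and the shape of the matrix. It uses binary expansions, as in [7, 12].

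**Theorem 2.1.** *Given (2.1), one can construct a binary system whose list $S$ consists of main sets $s_1,\dots,s_m$ and auxiliary sets, and positive integers $W$ and $w_s$ $(s\in S)$, all poly, with $w_s=1$ for main sets, such that the following hold.*

1. *There is a map $\varphi\colon\Delta_n\to[0,1]^I$ such that $y=\varphi(x)$ satisfies all auxiliary equations and $y(s_r)-1=(Ax-b)_r/W$ for all $r$.*
2. *From any $y\ge0$ one can compute in time $O(n)$ a point $x\in\Delta_n$ with $P(x)\le W\sum_{s\in S}w_s|y(s)-1|$.*

*One can achieve either (a) $|I|=\tilde O(n)$ and $|S|=m+\tilde O(n)$, in time nearly linear in the size of (2.1), or (b) $|I|=n+\tilde O(m)$ and $|S|=\tilde O(m)$, in time $\tilde O(nm)$.*

*Proof.* Factor $A=A'E$ with $E\in\{0,1\}^{q\times n}$. For (a), let $E$ be the identity. For (b), let $E$ have one row for each row $r$ of $A$, each sign, and each bit position $l$. This row marks the entries of row $r$ that have the given sign and whose absolute value has bit $l$ set. The corresponding column of $A'$ has the single non-zero $\pm2^l$, in row $r$. In this case $q=O(m\log U)$.

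Introduce the auxiliary equations
$$\textstyle\sum_ix_i=1,\qquad t_0=1,\qquad (Ex)_e+\bar t_e=1,\quad t_e+\bar t_e=1\quad(e=1,\dots,q).$$
Let $W$ be the least power of two exceeding $(q+1)U$. Under these equations,
$$(Ax-b)_r=\sum_e\big((a'_{re})_+t_e+(-a'_{re})_+\bar t_e\big)+\kappa_rt_0-W, \tag{2.3}$$
where $\kappa_r=W-b_r-\sum_e(-a'_{re})_+>0$. All coefficients of variables in (2.3) lie in $[0,2W)$.

A variable $u\in[0,1]$ is halved by the auxiliary equations
$$u+p=1,\qquad u'+u''+p=1,\qquad u'+p'=1,\qquad u''+p'=1, \tag{2.4}$$
which force $u'=u''=u/2$. For each $u\in\{t_0,t_e,\bar t_e\}$, iterate this to obtain variables equal to $u,u/2,\dots,u/W$. Let $s_r$ contain the variable $2^lu/W$ whenever the coefficient of $u$ in (2.3) has bit $l$ set. The auxiliary equations determine all variables from $x$, which defines $\varphi$. This proves the first claim and the size bounds.

Now let $y\ge0$, and let $\eta$ be the sum of $|y(s)-1|$ over the auxiliary sets. Obtain $x$ by scaling the $x$-part of $y$ to unit sum, taking any $x\in\Delta_n$ if this part is zero. This moves it by at most $\eta$ in the $\ell_1$ norm.

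We compare $y$ with $\varphi(x)$. The error of each of $t_0,t_e,\bar t_e$ is bounded by a sum of residuals of distinct equations, hence by $\eta$. In (2.4), both $2u'-u$ and $2u''-u$ are signed sums of the four residuals. By induction, all halved variables have error at most $\eta$, and the slacks $p,p'$ have error at most $2\eta$. Therefore
$$P(x)/W\le\sum_r|y(s_r)-1|+2m|I|\eta.$$
It remains to set $w_s=2m|I|$ for the auxiliary sets. □

### 2.2 From Binary Coefficients to Ordered Variables

For the planar reduction, the order of the variables must be known in advance. An *ordered system* is
$$0=v_0\le v_1\le\dots\le v_K=1,\qquad v_a+v_b=v_c\quad\big((a,b,c)\in T\big), \tag{2.5}$$
where $T\subseteq\{0,\dots,K\}^3$.

**Theorem 2.2.** *From a binary system of size $N$ one can construct in time $O(N)$ an ordered system with $K,|T|=O(N)$ that is feasible iff the binary system is. Moreover, let $v$ be non-decreasing with $v_0=0$, and let it satisfy the other equations of (2.5) up to $\delta$. Then one obtains in linear time $y\ge0$ with $|y(s)-1|=O(N^3\delta)$ for all $s\in S$.*

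*Proof.* By introducing partial sums, rewrite (2.2) in variables $\xi_1,\dots,\xi_q\in[0,1]$, where $q=O(N)$. The new system has equations $\xi_i=1$ and at most $q$ equations $\xi_i+\xi_j=\xi_l$. Replace the $e$th equation of the latter type by
$$\xi_{q+e}=\xi_i,\qquad\xi_{2q+e}=\xi_j,\qquad\xi_{3q+2e}=\xi_l,\qquad\xi_{q+e}+\xi_{2q+e}=\xi_{3q+2e}.$$
The new variables are distinct, and in every sum equation the indices now add up as well.

Let $M=5q+1$ and $K=2M$. We encode $\xi_0,\dots,\xi_{M-1}$, some of them unused, by
$$v_{2l}=l/M,\qquad v_{2l+1}=(l+\xi_l)/M.$$
The even entries are forced by $v_K=1$ and the equations $v_{2l}+v_2=v_{2l+2}$ for $0\le l<M$. The order constraints then say precisely that $\xi_l\in[0,1]$. The remaining equations translate as
$$\begin{aligned}\xi_l+\xi_{l'}=\xi_{l+l'}&\iff v_{2l+1}+v_{2l'+1}=v_{2(l+l')+1},\\ \xi_l=\xi_{l+l'}&\iff v_{2l+1}+v_{2l'}=v_{2(l+l')+1},\\ \xi_l=1&\iff v_{2l+1}+v_0=v_{2l+2}.\end{aligned}$$

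In the approximate case, $|v_{2l}-lv_2|\le l\delta$ and $|v_K-1|\le\delta$ give $|v_{2l}-l/M|\le3M\delta$. Hence the numbers $Mv_{2l+1}-l$, clipped to $[0,1]$, satisfy all equations for $\xi$ up to $O(M^2\delta)$. Each equation of (2.2) is a signed sum of $O(N)$ of these. □

### 2.3 Known Algorithms

We use three results. In each, the dependence on $1/\delta$ and on the magnitude of the data is logarithmic.

- Consider a feasible LP with $r$ equations and $p$ variables, each confined to a bounded interval. In time $\tilde O(pr+r^{2.5})$ one finds, with high probability, a point in the intervals that is $\delta$-optimal and violates each equation by at most $\delta$ [4, Theorem 1.1].
- In the same time, one minimizes up to $\delta$ a sum of $p$ absolute values of affine functions of $r$ unknowns [4, Theorem 1.2].
- For an LP in standard form with $p$ variables, full row rank and a non-empty bounded feasible set, the first task takes expected time $\tilde O(p^{\omega+o(1)})$ [11, Theorem 1.1].

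**Proposition 2.1.** *An $\varepsilon$-solution of (2.1) can be found in expected time $\tilde O(nm+\min(n,m)^{2.5})$, and also in expected time $\tilde O((n+m)^{\omega+o(1)})$.*

*Proof.* Restrict the variables to $x\in[0,1]^n$, $w,w'\in[0,2U]^m$, $z\in[-1,1]^m$, $|\tau|\le mU$ and $u\in[0,2mU]^n$. Consider
$$\begin{aligned}&\text{(i)}&&\min\{\mathbf 1^T(w+w')\mid Ax-w+w'=b,\ \mathbf 1^Tx=1\},\\ &\text{(ii)}&&\min\ P(x)+mU|\mathbf 1^Tx-1|,\\ &\text{(iii)}&&\max\{\tau-b^Tz\mid A^Tz-\tau\mathbf 1=u\},\\ &\text{(iv)}&&\min\ b^Tz-\tau+\textstyle\sum_i(\tau-(A^Tz)_i)_+.\end{aligned}$$
Normalizing $x$ changes $P$ by at most $mU|\mathbf 1^Tx-1|$, so (i) and (ii) both minimize $P$ over $\Delta_n$. Since $Q(z)=\min_i(A^Tz)_i-b^Tz$, problems (iii) and (iv) both maximize $Q$. In each case, accuracy $\delta=\varepsilon/\mathrm{poly}$ suffices.

Problems (ii) and (iv) fit the second result. Indeed, $t_+=(|t|+t)/2$. A linear term $\lambda t$ together with a bound $t\in[a,a']$ can be replaced by $(\Gamma+\frac\lambda2)|t-a|+(\Gamma-\frac\lambda2)|t-a'|$. On the interval this is $\lambda t$ plus a constant, and for a large $\Gamma=\mathrm{poly}$ clipping $t$ does not increase the objective.

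For the first bound, solve (i) and (iv) if $m\le n$, and (ii) and (iii) otherwise. For the second, apply [11] to (i) and (iii), which have full row rank after slacks are added for the bounds. The gap $P(x)-Q(z)$ can be checked in time $O(nm)$, so failed runs are repeated. □

## 3 Reductions From and To Facility Location

Given are $n$ facilities with opening costs $f_i\in\{0,\dots,U\}$, $m$ cities with connection costs $c_{ij}\in\{0,\dots,U\}$, and an integer $1\le k\le n$. We study the relaxation
$$\min\ \sum_{i,j}c_{ij}x_{ij}+\sum_if_iy_i\quad\text{s.t.}\quad\sum_ix_{ij}=1,\quad0\le x_{ij}\le y_i,\quad\sum_iy_i\le k. \tag{3.1}$$
For $k=n$ the last constraint does not affect the optimal value, and we get *facility location* [12, (3.14)]. For $f=0$ we get *$k$-median*. The instance is *metric* if $c$ extends to a metric on the facilities and cities.

We eliminate the variables $x_{ij}$. Let $Y=\{y\ge0\mid1\le\sum_iy_i\le k\}$ and
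$$h_j(\beta,y)=\beta-\sum_i(\beta-c_{ij})_+\,y_i.$$
For $y\in Y$, this function of $\beta$ is concave and linear between consecutive integers. Its maximum over $\mathbb R$ is attained at an integer in $[0,U]$. By LP duality, the maximum is the least cost of connecting city $j$ given $y$. The corresponding $x_{ij}$ are found greedily.

For $\alpha\in[0,U]^m$, define
$$H(\alpha,y)=f^Ty+\sum_jh_j(\alpha_j,y),\qquad G(y)=\max_\alpha H(\alpha,y),\qquad L(\alpha)=\min_{y\in Y}H(\alpha,y).$$
We call $\alpha_j$ the *radius* of city $j$. By the minimax theorem, the optimal value of (3.1) is $\mathrm{Opt}=\min G=\max L$. An *$\varepsilon$-solution* of (3.1) is a pair $(y,\alpha)$ with $y\in Y$ and $G(y)-L(\alpha)\le\varepsilon$.

### 3.1 Reduction to Linear Feasibility

#### 3.1.1 Arbitrary Costs

We allow each city only a few radii, spaced geometrically around its current radius. For $a\in[0,U]$, let
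$$B(a)=[0,U]\cap\big\{\lceil a\rceil+2^t-1,\ \lfloor a\rfloor-2^t+1\ \big|\ t=0,1,2,\dots\big\}.$$
This set has $O(\log U)$ elements. Given $\alpha$, define
$$G_\alpha(y)=f^Ty+\sum_j\max_{\beta\in B(\alpha_j)}h_j(\beta,y).$$

**Example 1.** *For $U=20$ and $a=7.5$, we have $B(a)=\{0,4,6,7,8,9,11,15\}$.*

The restricted radii achieve half of the possible improvement, for all $y$ at once.

**Lemma 3.1.** *For all $\alpha\in[0,U]^m$ and $y\in Y$, we have $2G_\alpha(y)\ge H(\alpha,y)+G(y)$.*

*Proof.* Fix $j$, put $a=\alpha_j$ and $h=h_j(\cdot,y)$, and let $\beta^*\in\{0,\dots,U\}$ maximize $h$. Suppose $\beta^*\ge a$; the other case is symmetric.

Let $\beta=\lceil a\rceil+2^t-1$, where $t$ is largest such that $\beta\le\beta^*$. Since $\beta^*$ is an integer,
$$\beta^*-\beta\le2^t-1\le\beta-a.$$
So $\beta$ lies between $(a+\beta^*)/2$ and $\beta^*$. The function $h$ is concave and non-decreasing on $[a,\beta^*]$, hence $2h(\beta)\ge h(a)+h(\beta^*)$. Now sum over $j$. □

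**Lemma 3.2.** *Given $\alpha$, one can construct in time $\tilde O(nm)$ an LFE with $2n$ variables, $O(m\log U)$ equations and poly coefficients. Any $\delta$-solution of it yields, in time $\tilde O(n+m)$, points $y\in Y$ and $\alpha'\in[0,U]^m$ with*
$$2L(\alpha')\ge2G_\alpha(y)-\delta.$$

*Proof.* List $B(\alpha_j)$ as $\beta_{j0}<\beta_{j1}<\cdots$. For $t\ge1$, put
$$g_{jt}(y)=h_j(\beta_{jt},y)-h_j(\beta_{j,t-1},y).$$
For $y\in Y$, concavity implies that the positive increments $g_{jt}(y)$ come first. So the maximum of $h_j(\cdot,y)$ over $B(\alpha_j)$ equals $h_j(\beta_{j0},y)+\sum_tg_{jt}(y)_+$. Therefore
$$2G_\alpha(y)=\ell(y)+\sum_{j,t}|g_{jt}(y)|,\qquad\ell(y)=2f^Ty+2\sum_jh_j(\beta_{j0},y)+\sum_{j,t}g_{jt}(y).$$
The functions $\ell$ and $g_{jt}$ are affine with poly integer coefficients. Choose an integer $\kappa=\mathrm{poly}$ such that $\ell+\kappa\ge0$ on $Y$.

The set $Y$ is the image of $\Delta_{2n}$ under $x=(x',x'')\mapsto y=x'+kx''$. Our LFE consists of the equations $\ell(y)+\kappa=0$ and $g_{jt}(y)=0$, written in the variables $x$. Then $P(x)=2G_\alpha(y)+\kappa$.

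Let $(x,z)$ be a $\delta$-solution and let $y$ be the image of $x$. Put $\theta_{jt}=(1+z_{jt})/2\in[0,1]$ and
$$\alpha'_j=\beta_{j0}+\sum_t\theta_{jt}(\beta_{jt}-\beta_{j,t-1}).$$
We claim that for every $\bar y\in Y$,
$$h_j(\beta_{j0},\bar y)+\sum_t\theta_{jt}\,g_{jt}(\bar y)\le h_j(\alpha'_j,\bar y). \tag{3.2}$$
The slopes $g_{jt}(\bar y)/(\beta_{jt}-\beta_{j,t-1})$ are non-increasing in $t$. Hence, among all $\theta$ that give the same $\alpha'_j$, the left side is largest when the segments are filled from left to right. It then equals the value at $\alpha_j'$ of the piecewise linear interpolant of $h_j(\cdot,\bar y)$ on $B(\alpha_j)$. By concavity, this is at most the right side.

The multiplier of the first equation is at most 1, and $\ell(\bar y)+\kappa\ge0$. Together with (3.2), this gives
$$Q(z)\le\kappa+\ell(\bar y)+\sum_{j,t}z_{jt}\,g_{jt}(\bar y)\le\kappa+2H(\alpha',\bar y).$$
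Minimize over $\bar y$ and use $Q(z)\ge P(x)-\delta$. □

**Theorem 3.1.** *An $\varepsilon$-solution of (3.1) can be computed from $(\varepsilon/3)$-solutions of $O(\log(mU/\varepsilon))$ successive LFE instances, each with $2n$ variables, $O(m\log U)$ equations and poly coefficients. The additional time is $\tilde O(nm)$.*

*Proof.* Start from $\alpha=0$. Repeatedly apply Lemma 3.2 with $\delta=\varepsilon/3$, and replace $\alpha$ by $\alpha'$. By the two lemmas, each round satisfies
$$2L(\alpha')\ge L(\alpha)+G(y)-\delta. \tag{3.3}$$
Let $e=\mathrm{Opt}-L(\alpha)$ and $e'=\mathrm{Opt}-L(\alpha')$. Since $G(y)\ge\mathrm{Opt}$, inequality (3.3) gives $e'\le(e+\delta)/2$. Initially $e\le(m+1)U$, so after $\lceil\log_2((m+1)U/\delta)\rceil$ rounds we have $e\le2\delta$. In the next round, (3.3) gives
$$G(y)-L(\alpha')\le L(\alpha')-L(\alpha)+\delta\le e+\delta\le\varepsilon.\qquad\square$$

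#### 3.1.2 Rectilinear Costs

Let the facilities and cities be points $p_i,q_j\in\mathbb Z^d$, where $d$ is fixed, and let $c_{ij}=\|p_i-q_j\|_1$. Cities may coincide. The input consists of the coordinates, $f$ and $k$.

**Theorem 3.2.** *For such instances, Theorem 3.1 holds with LFE instances of size $\tilde O(n+m)$, solved to accuracy $\varepsilon/\mathrm{poly}$, and with additional time $\tilde O(n+m)$.*

*Proof.* Fix $j$ and $\beta$. Classify the facilities by the sign vector $\sigma\in\{\pm1\}^d$ of $p_i-q_j$, counting zero as positive. In class $\sigma$, we have $c_{ij}=\sigma^Tp_i-\sigma^Tq_j$. This class contributes
$$\sum_{i\in R}(\beta+\sigma^Tq_j-\sigma^Tp_i)\,y_i$$
to the sum in $h_j(\beta,y)$, where $R$ consists of the members of the class with $\sigma^Tp_i<\beta+\sigma^Tq_j$. The set $R$ is an orthogonal range for the points $(p_i,\sigma^Tp_i)\in\mathbb Z^{d+1}$.

For each $\sigma$, build a range tree [3, Chapter 5] on these points. It has canonical subsets of total size $\tilde O(n)$, and it partitions any orthogonal range into $\tilde O(1)$ of them in time $\tilde O(1)$.

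Let the rows of $A_2$, as functions of $x$, be $f^Ty$ and the sums $\sum_{i\in J}y_i$ and $\sum_{i\in J}(\sigma^Tp_i)y_i$ for all canonical subsets $J$. Up to a constant term, each $g_{jt}$ is an integer combination of $\tilde O(1)$ of these rows, and $\ell$ is one of $\tilde O(m)$ of them. So the matrix of Lemma 3.2 factors as $A_1A_2$ with total size $\tilde O(n+m)$. Apply Lemma 2.1. □

### 3.2 Reductions from Linear Feasibility

#### 3.2.1 Metric Costs

We apply a weighted form of the gadget of [12, §3.3] to the system from Theorem 2.1.

**Theorem 3.3.** *From an LFE with $n$ variables and $m$ equations one can construct in time $\tilde O(nm)$ a metric facility location instance with $\tilde O(n)$ facilities, $\tilde O(m)$ cities and poly costs. Any $(\varepsilon/\mathrm{poly})$-solution of it yields an $\varepsilon$-solution of the LFE.*

*Proof.* Use Theorem 2.1(a) if $n\le m$, and Theorem 2.1(b) otherwise. The facilities are $I$, the cities are $S$, and $k=|I|$. With $\mu=2\max_sw_s$, set
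$$f_i=\sum_{s\ni i}w_s,\qquad c_{is}=\begin{cases}\mu&\text{if }i\in s,\\ \mu+2w_s&\text{if }i\notin s.\end{cases}$$
All $c_{is}$ lie in $[\mu,2\mu]$, so giving all other pairs the distance $\mu$ yields a metric.

For $y\in Y$, clipping $\alpha_s$ to $[\mu,\mu+2w_s]$ does not decrease $H(\alpha,y)$. So we may assume $\alpha_s=\mu+w_s-\zeta_s$ with $|\zeta_s|\le w_s$. Then
$$H(\alpha,y)=\Theta+\sum_s\zeta_s\,(y(s)-1),\qquad\text{where }\Theta=\sum_s(\mu+w_s).$$
Hence $G(y)=\Theta+\sum_sw_s|y(s)-1|\ge\Theta+P(x)/W$, where $x$ is computed from $y$ by Theorem 2.1.

Put $z_r=\zeta_{s_r}\in[-1,1]$. For every $x'\in\Delta_n$, we have $\varphi(x')\in Y$ and $H(\alpha,\varphi(x'))=\Theta+z^T(Ax'-b)/W$. Thus $L(\alpha)\le\Theta+Q(z)/W$, and
$$P(x)-Q(z)\le W\,(G(y)-L(\alpha)).\qquad\square$$

#### 3.2.2 Two Lines in the Plane

We place three groups of facilities so that one ball can cut off any three prefixes of them. The mass of such a ball expresses one equation of an ordered system. Further cities take over the role of the opening costs.

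**Theorem 3.4.** *From an ordered system (2.5) one can construct in linear time an integer $\Theta$ and a 2-median instance in $(\mathbb Z^2,\ell_1)$ with $O(K+|T|)$ points, coordinates $O(K)$, and all facilities on two parallel lines, such that the following hold.*

1. *$\mathrm{Opt}\ge\Theta$, with equality iff (2.5) is feasible.*
2. *Any $y\in Y$ with $G(y)\le\Theta+\varepsilon$ yields a non-decreasing $v$ with $v_0=0$ that satisfies the other equations of (2.5) up to $O(\varepsilon)$.*

*The same is true for facility location with equal, polynomially bounded opening costs.*

*Proof.* Add to $T$ the triples $(a,0,a)$ and $(0,a,a)$ for $a=0,\dots,K$. These hold trivially. Define
$$\pi_1(t)=(12K+2t,\,0),\qquad\pi_2(t)=(-12K-2t,\,0),\qquad\pi_3(t)=(2K+2t,\,12K).$$
The facilities are the origin $o$ and three *groups* $\{\pi_g(1),\dots,\pi_g(K)\}$, for $g=1,2,3$.

For each $(a,b,c)\in T$, put
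$$(t_1,t_2,t_3)=(a,b,K-c),\qquad\lambda=64K+2\max(t_1,t_2)+2t_3+5.$$
Create the following 14 cities, each with a radius used in the analysis:

- two *main* cities at $(t_1-t_2,\ K+t_3-t_1)$, with radius $13K+t_2+t_3+1$;
- for each $g$, four *balancing* cities at $\pi_g(\frac12)$, $\pi_g(t_g+\frac12)$, $\pi_g(K+\frac12)$ and again $\pi_g(K+\frac12)$, with radius $\rho_g=(\lambda+4K-2t_g)/4$.

Let $\alpha$ be the vector of these radii. The *ball* of city $j$ is $D_j=\{i\mid c_{ij}<\alpha_j\}$.

*The balls.* For a main city, direct computation shows that the radius minus the distance equals
$$2(t_g-t)+1\ \text{ at }\pi_g(t),\qquad12K+2\min(t_1,t_2)+1\ \text{ at }o. \tag{3.4}$$
So its ball consists of $o$ and the first $t_g$ facilities of each group $g$.

A balancing city is within distance $16K+1$ of $o$ and of its own group. It is at distance at least $20K+1$ from the other groups. Since $17K+\frac54\le\rho_g\le18K+\frac54$, its ball consists of $o$ and its own group. In all cases, $|c_{ij}-\alpha_j|\ge1$.

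*The loads.* We claim that, at every facility $i$, the sum of $(\alpha_j-c_{ij})_+$ over the 14 cities of one triple equals $\lambda$.

At $\pi_g(t)$, put $w=2(t_g-t)+1$. The main cities contribute $2w_+=|w|+w$. The balancing cities of group $g$ are at distances $2t-1$, $|w|$, and twice $2K+1-2t$. The total is
$$|w|+w+4\rho_g-(|w|+4K+1-2t)=4\rho_g+2t_g-4K=\lambda.$$

At $o$, the distances to the balancing cities of group $g$ add up to $4\|\pi_g(0)\|_1+2t_g+4K+4$. These cities therefore contribute $\lambda-4\|\pi_g(0)\|_1-4t_g-4$. Using (3.4) and $\sum_g\|\pi_g(0)\|_1=38K$, the total is
$$24K+4\min(t_1,t_2)+2+3\lambda-152K-4(t_1+t_2+t_3)-12=\lambda.$$

*The bound.* Let $\Lambda$ be the sum of $\lambda$ over all triples, and put $\Theta=\sum_j\alpha_j-2\Lambda$. By the claim, $H(\alpha,y)=\Theta+\Lambda(2-\sum_iy_i)$. Since $|c_{ij}-\alpha_j|\ge1$, the function $h_j(\cdot,y)$ is linear on $[\alpha_j-1,\alpha_j+1]$, with slope $1-y(D_j)$. Hence for $y\in Y$,
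$$G(y)-\Theta\ \ge\ \Lambda\Big(2-\sum_iy_i\Big)+\sum_j|1-y(D_j)|\ \ge\ 0. \tag{3.5}$$
If the middle expression is zero, then each $\alpha_j$ maximizes the concave function $h_j(\cdot,y)$, and $G(y)=\Theta$. So $\mathrm{Opt}=\Theta$ iff some $y\ge0$ has total mass 2 and gives mass 1 to every ball.

*Decoding.* Let $\gamma_g$ be the mass of group $g$. The balancing balls and the total mass say that $y_o+\gamma_g=1$ and $y_o+\gamma_1+\gamma_2+\gamma_3=2$. Equivalently, $y_o=\gamma_g=\frac12$. Let $V_g(t)$ be twice the mass of the first $t$ facilities of group $g$. The main balls then say that
$$V_1(a)+V_2(b)+V_3(K-c)=1,\qquad(a,b,c)\in T.$$
The added triples give $V_1(a)=V_2(a)=1-V_3(K-a)$. Hence $v=V_1$ solves (2.5).

Conversely, a solution $v$ defines the required $y\ge0$ by $y_o=\frac12$, $V_1=V_2=v$ and $V_3(t)=1-v_{K-t}$. This proves the first statement. The second follows from (3.5), because each equation of (2.5) was derived from a bounded number of mass equations with bounded coefficients.

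For facility location, delete $o$ and set all $f_i=\Lambda$ and $\Theta=\sum_j\alpha_j$. Then $H(\alpha,y)=\Theta$, and (3.5) holds without the term containing $\Lambda$. The balancing balls force $\gamma_g=1$. The decoding is unchanged, with $V_g(t)$ equal to the mass itself. □

**Remark 1.** *Neither of the two numbers "two" can be lowered to one. For $k=1$, the constraints force $x_{ij}=y_i$, so a single facility is optimal. If all facilities lie on one line, the sets $\{i\mid c_{ij}\le\beta\}$ are intervals. Since*
$$G(y)=f^Ty+\sum_j\sum_{\beta=0}^{U-1}\big(1-y(\{i\mid c_{ij}\le\beta\})\big)_+,$$
*minimizing $G$ is then a totally unimodular program, which has an integral optimum.*

## 4 Final Results

We now put the reductions together. In the first three theorems, solving a problem means computing an $\varepsilon$-solution.

**Theorem 4.1.** *Let $\Phi(n,m)\ge nm$ be non-decreasing, with $\Phi(2n,2m)=O(\Phi(n,m))$. If one of the following problems can be solved in time $\tilde O(\Phi(n,m))$, then all can:*

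1. *LFE with $n$ variables and $m$ equations;*
2. *relaxation (3.1) with $n$ facilities, $m$ cities, and arbitrary $c,f,k$;*
3. *the relaxation of metric facility location with $n$ facilities and $m$ cities.*

*Proof.* Theorem 3.1 reduces problem 2 to problem 1, and Theorem 3.3 reduces problem 1 to problem 3. Problem 3 is a special case of problem 2. □

**Theorem 4.2.** *Relaxation (3.1), and so the relaxations of facility location and $k$-median, can be solved in expected time $\tilde O(nm+\min(n,m)^{2.5})$, and also in expected time $\tilde O((n+m)^{\omega+o(1)})$.*

*Proof.* Combine Theorem 3.1 with Proposition 2.1. □

In particular, suppose that LFE of size $N$ reduced in time $\tilde O(N^a)$ to metric facility location with an explicit cost matrix, with poly costs and a polynomial loss of accuracy. Then $nm=\tilde O(N^a)$, and LFE could be solved in time $\tilde O(N^{5a/4})$. We know of no subquadratic algorithm for sparse LFE.

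**Theorem 4.3.** *Fix $a\ge1$ and $d\ge2$. If one of the following problems can be solved in time $\tilde O(N^a)$, then all can:*

1. *LFE of size $N$;*
2. *relaxation (3.1) for $N$ points in $(\mathbb Z^d,\ell_1)$;*
3. *the relaxation of 2-median for $N$ points in $(\mathbb Z^2,\ell_1)$, with the facilities on two parallel lines;*
4. *the relaxation of facility location with equal opening costs, for point sets of the same kind.*

*Proof.* Theorem 3.2 reduces problem 2 to problem 1. Problems 3 and 4 are special cases of problem 2.

To reduce problem 1 to either of them, first make the LFE feasible by Lemma 2.1, with $A_2$ the identity. Then apply Theorems 2.1(a), 2.2 and 3.4. All systems obtained are feasible and have size $\tilde O(N)$. Hence $\mathrm{Opt}=\Theta$, and an $\varepsilon'$-solution has $G(y)\le\Theta+\varepsilon'$. Mapping it back through these reductions multiplies the error by poly. □

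The last result concerns exact solving. Following [12], the size of a linear program is the total bit length of its non-zero coefficients, and the task is to decide whether its objective can reach a given threshold. Operations on $O(\log N)$-bit words have unit cost.

**Theorem 4.4.** *A linear program of size $N$ reduces in time $O(N)$ to deciding whether the relaxation of 2-median has optimal value at most a given integer. The instance has $O(N)$ points in $(\mathbb Z^2,\ell_1)$, with coordinates $O(N)$ and with the facilities on two parallel lines. The same holds for facility location with equal opening costs.*

*Proof.* By [12, Theorem 2.4 and system (2.7)], the program reduces in linear time to feasibility of a binary system. Apply the exact statements of Theorems 2.2 and 3.4. □

## References

[1] D. Adil, R. Kyng, R. Peng, and S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. In *SODA*, 2019.

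[2] K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski, and A. Vladu. Decomposable submodular function minimization via maximum flow. In *ICML*, 2021. arXiv:2103.03868.

[3] M. de Berg, O. Cheong, M. van Kreveld, and M. Overmars. *Computational Geometry: Algorithms and Applications*. Springer, 3rd edition, 2008.

[4] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, and D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. In *STOC*, 2021. arXiv:2101.05719.

[5] F. A. Chudak and V. Eleutério. Improved approximation schemes for linear programming relaxations of combinatorial optimization problems. In *IPCO*, 2005.

[6] G. Cornuéjols, M. L. Fisher, and G. L. Nemhauser. Location of bank accounts to optimize float: an analytic study of exact and approximate algorithms. *Management Science*, 23(8):789–810, 1977.

[7] J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM J. on Optimization*, 17(3):806–821, 2006.

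[8] M. Ding, R. Kyng, and P. Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. In *ICALP*, 2022. arXiv:2201.11587.

[9] D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *J. of ACM*, 37(4):843–862, 1990.

[10] H. Jiang, Y. T. Lee, Z. Song, and S. C. Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. In *STOC*, 2020.

[11] S. Jiang, R. Kyng, and G. Zöcklein. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403, 2026.

[12] D. Průša and T. Werner. LP relaxations of some NP-hard problems are as hard as any LP. In *SODA*, 2017.

[13] D. Průša and T. Werner. Solving LP relaxations of some NP-hard problems is as hard as solving any linear program. *SIAM J. on Optimization*, 29(3), 2019.

[14] N. E. Young. Nearly linear-work algorithms for mixed packing/covering and facility-location linear programs. arXiv:1407.3015, 2014.
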